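# Saddle-to-Saddle Dynamics and Convex Gradient Flows Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

As its initialisation vanishes, a diagonal linear network visits a sequence of saddles, which Pesme and Flammarion compute one after the other. We show that this recursion has no shortcut. Predicting the network at a given time is PSPACE-complete, although its end point and every point of the Lasso path can be computed in polynomial time. The reason is that the gradient flow of a convex function can carry out any polynomial-space computation. For the same reason, it is PSPACE-complete to predict early-stopped logistic regression, and to predict which interpolator a linear classifier reaches with the squared hinge loss. Both hardness results extend to gradient descent. Unless the polynomial hierarchy collapses, no efficiently computable regulariser describes these implicit biases, even one that is non-convex and depends on the data. We also show that the worst-case number of jumps, for $n\ge2$ samples and $d\ge 3n$ features, is $\Theta(d/n)^{\lfloor n/2\rfloor}$.

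## 1 Introduction

Much of the theory of implicit regularisation replaces a training process by a static optimisation problem. Logistic regression on separable data converges in direction to the maximum-margin classifier [23]. A diagonal linear network with vanishing initialisation finds the solution of least $\ell_1$-norm [25]. Similar comparisons are made before convergence, with the training time acting as an inverse penalty [2, 7, 20]. Such descriptions tell us what will be learnt without running the training.

A second line of work describes the trajectory itself [8, 16]. For diagonal linear networks, Pesme and Flammarion [21] prove that the limiting trajectory is piecewise constant, and they give an algorithm for its saddles and jump times. They observe that this algorithm has a memory, unlike its counterpart for the Lasso. They bound its number of steps by $2^d$ and leave open whether exponentially many steps can occur. Behind this lies a broader question: **can the outcome of training be predicted much faster than by training?**

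For convex losses there are good reasons to expect so. Convex functions are easy to minimise. Their gradient flows never increase distances, so they are not chaotic and cannot amplify a fading signal. We show that the answer is nevertheless negative, already for textbook linear models.

### 1.1 Informal statement of the main result

**Theorem 1 (Main result, informal).** *Each of the following tasks is PSPACE-complete:*

- *predicting the saddle-to-saddle process of a diagonal linear network at a given time;*
- *predicting gradient flow on logistic regression at a given time;*
- *predicting the limit of gradient flow on the squared hinge loss, for a linear classifier and separable data.*

In the last task, an interpolator can be found by linear programming. **The hard part is to find the interpolator that training selects.**

Section 2 introduces the models and a dual view of the saddle-to-saddle process. Section 3 explains how a convex flow can compute, and determines the worst-case number of saddles. Section 4 states the main theorem and Section 5 discusses earlier work. Complete proofs are in the appendix.

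## 2 Problem setup and leveraging the dual flow

### 2.1 Setup

**Diagonal linear networks.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$ and columns $\tilde x_j$, and let $L(\beta)=\frac12\|X\beta-y\|^2$. Omitting the usual factor $1/n$ only changes the unit of time. The matrix $X$ is in *general position* if, for $k\le\min(n,d)$, the affine hull of $k$ signed columns contains no other column and no opposite of another column.

Train $\beta=u\odot v$ by gradient flow from $(u,v)=(\sqrt2\alpha\mathbf 1,0)$, and accelerate time by $\ln(1/\alpha)$. For $X$ in general position, [21, Theorem 2] shows that the iterates converge as $\alpha\to0$, away from finitely many jump times, to a piecewise constant process $\beta^\circ$. We take it right-continuous. It satisfies
$$X^\top r_t\in\partial\|\beta^\circ_t\|_1,\qquad\text{where}\quad r_t=\int_0^t(y-X\beta^\circ_s)\,ds. \tag{1}$$

**Linear classifiers.** For labels $y_i=\pm1$, let $\mathcal L(w)=\sum_i\ell(y_i\langle w,x_i\rangle)$. We consider the logistic loss $\ell(m)=\ln(1+e^{-m})$ and the squared hinge loss $\ell(m)=\frac12(1-m)_+^2$. We write $w_t$ for the gradient flow started at $0$.

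**Complexity.** Inputs are rational numbers written in binary. Our problems come with a promise that one of two well-separated cases holds. Such a problem is PSPACE-complete if it can be solved in polynomial space and every problem in PSPACE reduces in polynomial time to instances that satisfy the promise. We reduce from the evaluation of a quantified Boolean formula $\Phi$, which is PSPACE-complete. We set $\chi=1$ if $\Phi$ is true and $\chi=-1$ otherwise.

### 2.2 Leveraging the dual structure

Let $F$ be proper, closed and convex, with $\partial F(z_0)\ne\emptyset$. The *flow* of $F$ from $z_0$ is the unique Lipschitz curve with $-\dot z_t\in\partial F(z_t)$ for almost every $t$. We use three classical facts [9, Chapter 3]:

- the distance between two flows of $F$ is non-increasing;
- the speed is at most the norm of any subgradient at $z_0$;
- $\frac{d}{dt}F(z_t)=-\|\dot z_t\|^2$, so the length on $[0,T]$ is at most $\sqrt{T(F(z_0)-F(z_T))}$.

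Let $K=\{r:\|X^\top r\|_\infty\le1\}$, and let $\iota_K$ equal $0$ on $K$ and $+\infty$ elsewhere. By (1), $r_t\in K$ and $X\beta^\circ_t$ is an outer normal to $K$ at $r_t$. Hence **$r_t$ is the flow of $\iota_K-\langle y,\cdot\rangle$ from the origin**, a point of view familiar from inverse scale space methods [10]. We call this curve the *dual flow* of $(X,y)$. It is defined for every $X$, and its speed is at most $\|y\|$.

## 3 Intuitive construction of a convex flow that computes

### 3.1 An illustrative example: swapping two coordinates

A convex flow cannot separate two states once they have come close. To run for exponentially long, it should therefore update its memory by operations that are almost isometries.

Take $\zeta=(\zeta_1,\zeta_2,0)\in\mathbb R^3$, and let it follow the flow of $|\langle a,\zeta\rangle|$ while the vector $a$ moves slowly. The point stays on the plane $a^\perp$. Its velocity is parallel to $a$, hence orthogonal to $\zeta$, so its norm is conserved. Now turn $a$ from $e_3$ to $-e_3$ through $e_1-e_2$. The plane returns to its initial position, and the point arrives at $(\zeta_2,\zeta_1,0)$.

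**A dissipative flow can thus swap two coordinates without any loss.** By a theorem of Barrington [5], in the form given by Cai and Furst [11], exponentially many swaps among five coordinates suffice for all of PSPACE.

### 3.2 Presentation of the full construction

It remains to move $a$ using one convex function that does not depend on time and has a short description. We add a coordinate $\tau$ as a clock, and let a circuit compute $a(\tau)$. The function $|\langle a(\tau),\zeta\rangle|$ is not jointly convex. It becomes so after adding a tiny multiple of $\|\zeta\|^2$ and a large function of $\tau$ alone. The second term exerts no force on $\zeta$, and it barely affects the clock if we drive the clock hard enough.

The short description is a linear program. A *lift of type $(q,d)$* of a function $F$ on $\mathbb R^p$ is a representation
$$F(z)=\min\{\varphi(z,\xi):\ \xi\in\mathbb R^q,\ (z,\xi)\in\Pi\}.$$
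Here $\Pi$ is a bounded rational polyhedron and $\varphi$ is a maximum of rational affine functions. The integer $d$ counts the inequalities of $\Pi$ and the pieces of $\varphi$ together.

**Proposition 1 (A convex flow evaluates any formula).** *From $\Phi$ one can compute in polynomial time a lift of a convex function on $\mathbb R^7$, a point $z_0$ with $z_0[1]=0$, and an integer $T\ge4$, such that the flow satisfies $|z_t[1]|\le1.8$ on $[0,T]$ and $\chi z_t[1]\ge0.95$ on $[T/2,T]$.*

The auxiliary variables of a lift can be rescaled so that moving them costs almost nothing. This turns every lift into a dataset.

**Proposition 2 (Diagonal networks simulate convex flows).** *Let $F$ be a function on $\mathbb R^p$ given by a lift of type $(q,d)$, and let $z_0\in\operatorname{dom}F$, $T>0$ and $\varepsilon>0$ be rational. One can compute in polynomial time a dataset in general position, with $p+q+1$ samples and $d$ features, such that the first $p$ coordinates of its dual flow stay within $\varepsilon$ of $z_t-z_0$ on $[0,T]$.*

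### 3.3 The worst-case number of saddles

Applying Proposition 2 to a fine polygonal approximation of a parabola answers the question of [21]. Let $N(n,d)$ be the largest number of jumps of $\beta^\circ$ over all datasets in general position.

**Proposition 3.** *If $k\ge1$, $m\ge3$, $n\ge2k$ and $d\ge2mk$, then $N(n,d)\ge m^k$. For $n\ge2$ and $d\ge3n$,*
$$\lfloor d/n\rfloor^{\lfloor n/2\rfloor}\ \le\ N(n,d)\ \le\ (300\,d/n)^{\lfloor n/2\rfloor}.$$

In particular, $3^{\lfloor d/6\rfloor}$ jumps can occur as soon as $n\ge d/3$. For fixed $n$, the exact order is $d^{\lfloor n/2\rfloor}$, whereas the bound of [21] is of order $d^n$.

## 4 Predicting the iterates is PSPACE-complete

A long path need not be hard to predict. The Lasso path can have exponentially many pieces [17], yet each of its points solves a convex quadratic program. Our main theorem shows that gradient trajectories are different.

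**Theorem 2.** *The following promise problems are PSPACE-complete.*

**(a) Saddle-to-saddle process.** *Given $(X,y)$ in general position and times $t<t'$, decide whether $\langle\beta^\circ_s,x_n\rangle\ge3/4$ for all $s\in[t,t']$, or $\langle\beta^\circ_s,x_n\rangle\le1/4$ for all such $s$.*

**(b) Early-stopped logistic regression.** *Given a dataset and a time $t$, decide whether $w_t[1]\ge1/2$ or $w_t[1]\le-1/2$.*

**(c) Implicit bias of the squared hinge loss.** *Given a linearly separable dataset, decide whether $w_\infty=\lim_t w_t$ satisfies $w_\infty[1]\ge1/2$ or $w_\infty[1]\le-1/2$.*

*On the hard instances of (a), the last coordinate of $\beta^\circ_s$ is non-zero in the first case and zero in the second. On those of (b) and (c), gradient descent with any step size $\gamma\le\|X\|_{\rm op}^{-2}$ gives the same answer, at iteration $\lfloor t/\gamma\rfloor$ and in the limit respectively.*

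**No implicit regulariser.** Theorem 2 rules out a very general kind of static description.

**Corollary 1.** *Fix one of the three problems. Suppose that $\mathcal R(\mathcal I,w)\in\mathbb Q\cup\{+\infty\}$ is computable in polynomial time, and that $P$ is a polynomial. Suppose that for each instance $\mathcal I$, every minimiser of $\mathcal R(\mathcal I,\cdot)$ among vectors with at most $P(|\mathcal I|)$ bits reproduces the queried prediction with error less than $1/4$. Then $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

Indeed, binary search with an NP oracle finds a minimiser, and this minimiser decides the instance. The objective $\mathcal R$ may include the loss, may be non-convex, and may depend on the whole dataset and on the stopping time.

**Scope of the result.** These are worst-case statements, and (a) concerns the limit $\alpha\to0$. The hard instances involve exponentially separated scales. Some such separation is needed, since Appendix E.4 simulates the flows in time polynomial in the horizon, the magnitude of the data and the inverse accuracy. We make no claim about random data.

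### 4.1 High level sketch of proof

Propositions 1 and 2 give a dual flow whose first coordinate reveals $\chi$. For (a), we add a feature whose activation time is slightly advanced or delayed by that coordinate. For (b) and (c), the dual variable becomes the weight vector of a classifier. Each inequality of $K$ becomes a training example of large norm, which acts as a wall, and one more example pushes weakly in the direction $y$. With the squared hinge loss, the push can be switched off once the computation is over. The answer is then frozen into the limit.

## 5 Further discussion and conclusion

**Hardness of following an algorithm.** The closest result is due to Chatziafratis, Roughgarden and Wang [12]. They simulate polynomial-space computations by *online* gradient descent on a soft-margin SVM. There the order of the examples supplies the program, and the updates are discontinuous. Neither is available for a full-batch convex flow. PSPACE-completeness is also known for following certain simplex pivot rules [1, 15].

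**Limits of implicit regularisation.** Vardi and Shamir [24] show that no non-trivial function of the parameters alone captures the implicit bias of a ReLU neuron. Their result is unconditional. Corollary 1 needs a complexity assumption, but it allows regularisers that depend on the data and it applies to convex losses. It is compatible with comparisons of risk [2, 20], and with the link to the Lasso path in [7], which is exact under a monotonicity assumption.

**Long paths on polytopes.** The dual flow is a version of the gravitational method for linear programming, which can take exponentially many steps [19]. The exponent $\lfloor n/2\rfloor$ is that of the largest planar shadows of polytopes [3]. Proposition 3 shows that it also governs the saddle-to-saddle process.

**Borrowed ideas.** The permutation programs come from [5, 11]. Slowly rotating a point by a convex flow underlies Baillon's counterexample to strong convergence [4]. Lemma 5 adapts the encoding of circuits by linear programs [14]. Lemma 6 is a variant of the folding constructions of [6, 26].

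**Conclusion.** Convexity makes a loss easy to minimise, but it does not make gradient descent on that loss easy to predict. In particular, the memory in the algorithm of [21] cannot be replaced by a tractable static problem unless $\mathrm P=\mathrm{PSPACE}$. The main question left open is whether random or randomly perturbed data always lead to polynomially many saddles.

---

**Organisation of the Appendix.** Appendix A contains general results on flows. Appendices B, C and D prove Propositions 1, 2 and 3. Appendix E proves Theorem 2. Appendix F contains three technical lemmas, which are independent of the rest.

**Conventions.** Our constructions introduce small rational parameters $\eta$. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}(b)}$, where $b$ is the bit size of everything fixed before $\eta$. For a constant $c>0$, an error $O^*(\eta^c)$ therefore falls below a prescribed tolerance for some $\eta$ with polynomially many bits. We make a bounded number of such choices in succession, so all reductions take polynomial time.

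We also use Hoffman's bound [22, Chapter 10]. A point that violates each inequality of a non-empty rational polyhedron by at most $\eta$ is within $O^*(\eta)$ of that polyhedron.

## A General results on flows

**Lemma 1 (Stability).** *Let $z,z'$ be flows of $F,F'$ from the same point, each of length at most $l$ on $[0,T]$. Suppose that for every $t\le T$:*

- *some $p$ within $\varrho$ of $z'_t$ satisfies $F(p)\le F'(z'_t)+\varepsilon$;*
- *some $p'$ within $\varrho$ of $z_t$ satisfies $F'(p')\le F(z_t)+\varepsilon$.*

*Then $\|z_t-z_t'\|^2\le4\varepsilon T+4\varrho l$ on $[0,T]$.*

*Proof.* The subgradient inequality at $z_t$, tested at $p$, gives
$$\langle\dot z_t,z_t-z'_t\rangle\le F'(z'_t)-F(z_t)+\varepsilon+\varrho\|\dot z_t\|.$$
Add the symmetric inequality and integrate. ∎

**Lemma 2 (General position).** *Fix rational $X$, $y$ and $T$.*

*(i) Changing each entry of $X$ by at most $\eta$ changes the dual flow by $O^*(\sqrt\eta)$ on $[0,T]$.*

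*(ii) Let $V_{ij}=((n+1)!)^{ij}$. Then $X+\eta V$ is in general position for all $0<\eta<2^{-\mathrm{poly}(b)}$.*

*Proof.* (i) Both flows have length at most $T\|y\|$. Dividing a point of either flow by $1+\eta\sqrt n\,T\|y\|$ gives a point of the other polyhedron. Apply Lemma 1.

(ii) Fix $k\le n$, distinct indices $j_0,\dots,j_k$, and a sign for each index. Form the square matrix whose top row is the signs and whose other rows are the first $k$ rows of $X+\eta V$ on these columns. If its determinant is non-zero, the signed columns are affinely independent.

The determinant is a polynomial in $\eta$. Its coefficient of $\eta^k$ is a signed sum of $(k+1)!$ powers of $(n+1)!$. By the rearrangement inequality, exactly one of them has the largest exponent, so this coefficient is non-zero. All coefficients have polynomial bit size. Every non-zero root therefore has modulus at least $2^{-\mathrm{poly}(b)}$, uniformly over the indices and signs. ∎

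**Lemma 3 (Gradient descent).** *Let $\mathcal L\ge0$ be convex with a $(1/\gamma)$-Lipschitz gradient. Let $\bar w_t$ interpolate linearly the iterates of gradient descent with step size $\gamma$, placed at the times $k\gamma$. If $\bar w_0=w_0$, then $\|\bar w_t-w_t\|^2\le2\gamma\mathcal L(w_0)$ for all $t\ge0$.*

*Proof.* Let $g_k=\nabla\mathcal L(\bar w_{k\gamma})$. For $t\in[k\gamma,(k+1)\gamma]$, convexity and smoothness at $\bar w_{k\gamma}$ give
$$\langle g_k,w_t-\bar w_t\rangle\le\mathcal L(w_t)-\mathcal L(\bar w_t)+\tfrac\gamma2\|g_k\|^2.$$
Adding the gradient inequality at $w_t$ yields $\frac d{dt}\|\bar w_t-w_t\|^2\le\gamma\|g_k\|^2$. The descent lemma gives $\gamma\sum_k\|g_k\|^2\le2\mathcal L(w_0)$. ∎

## B Proof of Proposition 1

Take the transpositions $(i_k\,j_k)$ and the integer $M$ from Lemma 4. Set $T=4M$, and let $N$ be the least integer with $2^N\ge2T$.

**Step 1: the moving normal.** Let $\mathrm{tri}$ be the function equal to $(-1)^k$ at each integer $k$ and affine in between. Let $\mathrm{bump}=(1-2|\mathrm{tri}|)_+$. For $\tau\in[k,k+1]\subset[0,2^N]$, define
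$$a(\tau)=100\,\big[\mathrm{bump}(\tau)\,(e_{i_k}-e_{j_k})+\mathrm{tri}(\tau)\,e_6\big]\in\mathbb R^6.$$
This curve is continuous. Since $s^2+2(1-2s)_+^2\ge2/9$ for $s\ge0$, it satisfies
$$\|a\|^2>2000,\qquad\|a'\|\le600. \tag{2}$$

The curve is computed exactly by a ReLU circuit, as defined before Lemma 5, which can be built in polynomial time as follows.

- Apply the folds $s\mapsto2^i-|s-2^i|$ to $\tau$, for $i=N-1,\dots,0$. The result is $\operatorname{dist}(\tau,2\mathbb Z)$, from which we obtain $\mathrm{tri}$ and $\mathrm{bump}$.
- Starting from $s=\tau$, for $i=N-1,\dots,0$, set $b_i=\min(1,4(s-2^i)_+)$ and replace $s$ by $s-2^ib_i$. When $\mathrm{bump}(\tau)>0$, the fractional part of $\tau$ lies in $(1/4,3/4)$, and the $b_i$ are the binary digits of $k$.
- Feed the $b_i$ to a Boolean circuit computing $e_{i_k}$ and $e_{j_k}$, with gates implemented by $\min$, $\max$ and $s\mapsto1-s$. Its outputs always lie in $[0,1]$. Their minima with $\mathrm{bump}(\tau)$ are therefore the entries of $\mathrm{bump}(\tau)e_{i_k}$ and $\mathrm{bump}(\tau)e_{j_k}$.

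We use the same circuit to define $a$ on $[-1,0]$.

**Step 2: a jointly convex function.** Write $a(\tau)=A(g(\tau))$, where $g(\tau)$ is the vector of gate values and $A$ is affine. Let $\delta=1/(100T)$ and
$$\Psi(\xi,\zeta)=\frac1{4\delta}\max_\pm\|A(\xi)\pm2\delta\zeta\|^2=|\langle A(\xi),\zeta\rangle|+\delta\|\zeta\|^2+\frac{\|A(\xi)\|^2}{4\delta}.$$
The first expression shows that $\Psi$ is jointly convex.

Take the polytope $\Pi$ and the vector $c$ from Lemma 5, for the interval $[-1,2^N]$. Let $\Gamma$ bound the $\ell_1$-Lipschitz constant of $\Psi(\cdot,\zeta)$ on $[0,U]^J$, for all $\zeta\in[-2,2]^6$. On the box $[-1,2^N]\times[-2,2]^6$, set
$$G(\tau,\zeta)=\min_{\xi:(\tau,\xi)\in\Pi}\ \Psi(\xi,\zeta)+\Gamma\langle c,\xi\rangle .$$
This is a partial minimum of a convex function, so it is convex. By Lemma 5, the minimum is attained at $\xi=g(\tau)$. Therefore
$$G(\tau,\zeta)=|\langle a(\tau),\zeta\rangle|+\delta\|\zeta\|^2+h(\tau)$$
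for a function $h$ of $\tau$ alone.

Choose an integer $\Lambda$ such that $G$ is $(\Lambda^2/2)$-Lipschitz in $\tau$. Both $\Gamma$ and $\Lambda$ need only polynomially many bits. Define
$$F(\theta,\zeta)=-\Lambda\theta+G(\theta/\Lambda,\zeta),$$
with value $+\infty$ outside the corresponding box.

**Step 3: solving the flow.** Start at $\theta_0=0$ and $\zeta_0=(-1,1,1,0,0,0)$, and write $\tau_t=\theta_t/\Lambda$. Each block of a subgradient is a subgradient of the corresponding partial function. So, while the flow is in the interior of the box,
$$\dot\tau_t\in[\tfrac12,\tfrac32],\qquad\dot\zeta_t\in-\operatorname{Sign}(m_t)\,a(\tau_t)-2\delta\zeta_t,$$
where $m_t=\langle a(\tau_t),\zeta_t\rangle$ and $\operatorname{Sign}(0)=[-1,1]$. It follows that $\|\zeta_t\|\le\sqrt3$, and the flow stays in the interior up to time $T$.

When $m_t\neq0$, (2) gives
$$\frac d{dt}|m_t|\le600\cdot\tfrac32\cdot\sqrt3-2000<0.$$
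Since $m_0=0$, we have $m_t=0$ throughout. Thus $\hat\zeta_t=e^{2\delta t}\zeta_t$ is orthogonal to $a(\tau_t)$ and has velocity parallel to it. Its norm is constant.

While $\tau_t\in[k,k+1]$, the vector $a$ lies in the plane $E=\operatorname{span}(e_{i_k}-e_{j_k},e_6)$. The component of $\hat\zeta$ orthogonal to $E$ is then constant. The component in $E$ is continuous, has constant length and is orthogonal to $a$. It is therefore a fixed multiple of $a/\|a\|$ rotated by a right angle in $E$.

As $a(k+1)=-a(k)=\pm100e_6$, this component starts parallel to $e_{i_k}-e_{j_k}$ and ends at its opposite. The coordinates $i_k$ and $j_k$ have been swapped.

For $t\ge T/2$ we have $\tau_t\ge M$, and $e_4$ is orthogonal to all the later planes $E$. Lemma 4 gives $\chi\zeta_t[4]=e^{-2\delta t}\ge0.98$ on $[T/2,T]$. Also $\zeta_0[4]=0$, and $|\zeta_t[4]|\le\sqrt3$ on $[0,T]$.

**Step 4: a lift.** The function $\Psi$ contains twelve squares of affine forms, each with values in an interval $[-R,R]$ where $R$ has polynomially many bits. Write
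$$s^2=4R^2z^2-4R^2z+R^2,\qquad z=\frac{s+R}{2R}.$$
Replace each $z^2$ by the function $Q_k(z)$ of Lemma 6, with $m=3$ and separate auxiliary variables. For a polynomially large $k$, this gives a lift of polynomial size of a function with the same domain as $F$, uniformly within $10^{-4}/T$ of $F$.

By Lemma 1 with $\varrho=0$, the flow changes by at most $0.02$. Listing $\zeta[4]$ as the first coordinate finishes the proof. ∎

## C Proof of Proposition 2

After solving one linear program and translating, we may assume that $z_0=0$ and $(0,0)\in\Pi$. Write $\Pi=\{\psi_j\le0\text{ for all }j\}$, and let $B\ge1+\max_\Pi|\varphi|$.

**Step 1: shrinking the auxiliary variables.** Define
$$f(z,\xi)=\max\Big\{\varphi(z,\xi/\eta),\ \max_j\ \eta^{-1}\psi_j(z,\xi/\eta)-B\Big\}.$$
This is a maximum of $d$ affine functions. Let $W$ be its flow from $0$. We compare $W_t$ with $(z_t,0)$, which is the flow of $F(z)+\iota_{\{0\}}(\xi)$.

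If $\xi^*$ attains the minimum defining $F(z_t)$, then $(z_t,\eta\xi^*)$ is within $O^*(\eta)$ of $(z_t,0)$, and $f$ equals $F(z_t)$ there.

Conversely, write $W_t=(z,\xi)$. Since $f(W_t)\le f(0)\le B$, the point $(z,\xi/\eta)$ violates each inequality of $\Pi$ by at most $2B\eta$. By Hoffman's bound, it is within $O^*(\eta)$ of some $(z',\xi')\in\Pi$. So $(z',0)$ is within $O^*(\eta)$ of $W_t$, and
$$F(z')\le\varphi(z',\xi')\le f(W_t)+O^*(\eta).$$

In particular $f(W_t)\ge-B$, so both flows have length at most $\sqrt{2BT}$. Lemma 1 gives $\|W_t-(z_t,0)\|=O^*(\sqrt\eta)$. Fix $\eta$ so that this is at most $\varepsilon/3$.

**Step 2: sliding on a nearly flat graph.** Write $f(w)=\max_j(\langle a_j,w\rangle+b_j)$, and let $C\ge\max_j\|a_j\|$. Choose $\kappa>0$ with $\kappa|b_j|\le1/4$ for all $j$, $\kappa C^2T\le1/4$ and $2\kappa C\le\varepsilon/3$. Set
$$\tilde x_j=\frac{(\kappa a_j,\,1)}{1-\kappa b_j},\qquad y=(0,1/\kappa).$$
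For $r=(w,\rho)$, the inequalities $\langle\tilde x_j,r\rangle\le1$ define the set $K^+=\{\rho+\kappa f(w)\le1\}$.

Let $(w_t,\rho_t)$ be the flow of $\iota_{K^+}-\langle y,\cdot\rangle$ from $0$. The outer normals of $K^+$ are non-negative multiples of vectors in $\kappa\partial f(w)\times\{1\}$. Hence $\vartheta(t)=t-\kappa\rho_t$ is non-decreasing, and
$$\dot w_t\in-\dot\vartheta(t)\,\partial f(w_t).$$
This inclusion has at most one solution because $\partial f$ is monotone. Thus $w_t=W_{\vartheta(t)}$.

The objective is non-increasing along the flow, so $\rho_t\ge0$. For $t\le T$ it follows that $\vartheta(t)\le T$ and $\|w_t\|\le CT$. This gives $\rho_t\le2$ and $\langle\tilde x_j,r_t\rangle\ge-1/3$. The curve therefore stays in $K\subset K^+$, and so it is the dual flow of $(X,y)$. Moreover $\|w_t-W_t\|\le2\kappa C\le\varepsilon/3$.

**Step 3: general position.** Apply Lemma 2 with tolerance $\varepsilon/3$. ∎

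## D Proof of Proposition 3

**Lower bound.** The function $Q_k$ of Lemma 6 is convex and piecewise affine on $[0,1]$. It lies above $z^2$ and touches it at the multiples of $m^{-k}$. It has a kink at each of the $m^k-1$ interior contact points, since otherwise it would agree locally with a tangent of the parabola. All its slopes are positive.

Its flow from $z_0=1$ thus reaches $0$ in finite time and stops, changing velocity at least $m^k$ times. Take $T$ larger than this time. Any continuous piecewise affine function that is close enough to this flow on $[0,T]$ has a breakpoint near each change of velocity.

Proposition 2 makes $1+r_t[1]$ such a function, using $2k$ samples and at most $2mk$ features. By (1), each breakpoint is a jump of $\beta^\circ$. For larger $n$ and $d$, add zero rows, labels and columns, and apply Lemma 2 again. The displayed lower bound is the case $k=\lfloor n/2\rfloor$, $m=\lfloor d/n\rfloor$.

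**Upper bound.** We use three facts from [21, Appendix D.1]:

- the columns with $|\langle\tilde x_j,r_t\rangle|=1$ are linearly independent;
- each visited saddle minimises $L$ on its support;
- the loss strictly decreases at each jump.

The last two facts show that the visited supports are distinct.

Let $P=\operatorname{conv}\{\pm\tilde x_j\}$. When some constraint is tight, $r_t$ exposes a face of $P$, and this face is a simplex by the first fact. By (1), the signed columns in the support of $\beta^\circ_t$ are among its vertices, so they also span a face of $P$. No two columns agree up to sign, so distinct supports give distinct faces.

A polytope of dimension $n'$ with $v$ vertices has at most $2^{n'+1}\binom v{\lfloor n'/2\rfloor}$ faces [18, Section 5.5]. With $k=\lfloor n/2\rfloor\ge n/3$, we obtain
$$N(n,d)\le2^{n+1}\binom{2d}k\le16^k(6ed/n)^k\le(300\,d/n)^k.\qquad∎$$

## E Proof of Theorem 2

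Propositions 1 and 2 provide, in polynomial time, a dataset $(X,y)$ and an integer $T\ge4$ such that the dual flow satisfies
$$|r_t[1]|\le2\ \text{ on }[0,T],\qquad\chi\,r_t[1]\ge0.9\ \text{ on }[T/2,T]. \tag{3}$$
All three reductions start from this dataset.

### E.1 Hardness of the saddle-to-saddle process

Append a zero row to $X$ and set $y'=(y,1)$. Let $t_\star=3T/4$ and $\sigma=1/(8\|y'\|_1)$. Append the column
$$\tilde x_\star=(\sigma e_1+e_{n+1})/t_\star.$$
Use Lemma 2 to put the resulting matrix in general position, changing its entries by $O^*(\eta)$. Call this matrix $X'$, and keep the name $\tilde x_\star$ for its last column.

Let $\beta^\circ$ and $r'$ be the saddle-to-saddle process and the dual flow of $(X',y')$. Write $s_t=\langle\tilde x_\star,r'_t\rangle$, and let $P_t$ be the prediction of $\beta^\circ_t$ on the new sample.

**The hitting time encodes the answer.** Until $|s_t|$ first equals $1$, the curve $r'$ agrees with the dual flow obtained by deleting the last column. By Lemma 2(i), up to that time and for $t\le T$,
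$$t_\star s_t=t+\sigma r_t[1]+O^*(\sqrt\eta).$$
For small $\eta$, (3) shows that the hitting time is less than $t_\star-\sigma/2$ if $\chi=1$, and greater than $t_\star+\sigma/2$ if $\chi=-1$.

**The last feature stays active.** For $t\le T$, (1) gives
$$\|\beta^\circ_t\|_1=\langle r'_t,X'\beta^\circ_t\rangle\le2T\|y'\|^2.$$
Hence $\beta^\circ_t[\star]=0$ implies $|P_t|=O^*(\eta)\le1/4$. The right derivative of $s$ satisfies
$$|t_\star\dot s_t-(1-P_t)|\le\sigma\|y'\|+O^*(\eta)\le1/4. \tag{4}$$
So $\dot s_t>0$ when $\beta^\circ_t[\star]=0$, while $\dot s_t=0$ otherwise by (1).

Thus $s$ increases until it reaches $1$ and then stays there. Before the hitting time, $\beta^\circ_t[\star]=0$ and $P_t\le1/4$. After it, $\dot s_t=0$, so (4) gives $P_t\ge3/4$ and $\beta^\circ_t[\star]\neq0$. The window $[t_\star-\sigma/2,\,t_\star+\sigma/2]$ proves hardness of (a).

### E.2 Hardness of logistic regression

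Use weights $w=(r,\omega)\in\mathbb R^{n+1}$, and write $\nu=\omega/\eta$. Let $V(\nu)=2\ell(\nu)+\ell(-\nu)$, which has a non-degenerate minimum at $\mu=\ln2$. Define
$$\mathcal L(w)=V(\nu)+\sum_{j,\pm}\ell\big(\eta^{-2}(\nu\pm\langle\tilde x_j,r\rangle)\big)+\ell(\eta\langle y,r\rangle).$$
Every argument of $\ell$ is a rational linear form in $w$, so this is the loss of a dataset with $2d+4$ examples. Call the middle sum $S(w)$, and put
$$H=\frac2\eta\big(\mathcal L-V(\mu)-\ell(0)\big).$$
The flow of $H$ at time $t$ is the flow of $\mathcal L$ at time $2t/\eta$. Since $0\le\ell(m)-\ell(0)+m/2\le m^2/8$,
$$0\le H+\langle y,r\rangle-\frac2\eta\big(V(\nu)-V(\mu)+S\big)\le\frac\eta4\langle y,r\rangle^2. \tag{5}$$

Start the flow of $H$ at $(0,\eta\mu)$. This changes it by at most $\eta$ at all times. We compare it on $[0,T/2]$ with $(\mu r_{t/\mu},\eta\mu)$, which is the flow of
$$F=\iota_{\mu K\times\{\eta\mu\}}-\langle y,r\rangle.$$

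For one hypothesis of Lemma 1, take the point $((1-\eta)\mu r_{t/\mu},\eta\mu)$. There $S\le2d\,e^{-\mu/\eta}$. By (5), the value of $H$ at this point exceeds the value of $F$ on its flow by at most $O^*(\eta)$. In particular $H\le1$ at the start.

For the other hypothesis, (5) gives $H\ge-\langle y,r\rangle$. The length $l$ of the flow of $H$ therefore satisfies $l^2\le T(1+\|y\|l)$, so $l=O^*(1)$. Using (5) again,
$$V(\nu)-V(\mu)+S=O^*(\eta)$$
along this flow. Hence $\nu=\mu+O^*(\sqrt\eta)$. Every argument of $\ell$ in $S$ is positive, so $r\in\nu K$. The point $(\mu r/\nu,\eta\mu)$ is then within $O^*(\sqrt\eta)$ of $w$, and $F\le H(w)+O^*(\sqrt\eta)$ there.

We apply Lemma 1 at time $T/2$. Since $T/(2\mu)\in[T/2,T]$, (3) gives, for small $\eta$,
$$\chi\,w_{T/\eta}[1]\ge0.9\ln2-O^*(\eta^{1/4})\ge0.6.$$
This proves hardness of (b).

### E.3 Hardness of the implicit bias of the squared hinge loss

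**A push that switches off.** Take an integer $\Omega\ge\max(\|y\|,T,10)$. Set $\bar y=(y,\Omega)$, $\bar K=K\times\mathbb R$ and $\lambda=\Omega^2T$, and pad each $\tilde x_j$ with a zero.

The flow of $\iota_{\bar K}-\langle\bar y,\cdot\rangle$ is $\bar r_t=(r_t,\Omega t)$. The slope of $t\mapsto\langle\bar y,\bar r_t\rangle$ lies in $[\Omega^2,2\Omega^2]$, so this function equals $\lambda$ at some time $t^*\in[T/2,T]$. Put $r^*=\bar r_{t^*}$. By (3), $\chi r^*[1]\ge0.9$.

Let $D(r)=\frac12(\lambda-\langle\bar y,r\rangle)_+^2$. The flow of $D+\iota_{\bar K}$ from $0$ is $\bar r_{\vartheta(t)}$, where
$$\dot\vartheta=\lambda-\langle\bar y,\bar r_\vartheta\rangle\ge\Omega^2(t^*-\vartheta)\ge0.$$
At time $1$, its distance to $r^*$ is at most $2\Omega Te^{-\Omega^2}<0.01$.

**A classification loss.** Use weights $(r,\omega)$ with $\nu=\omega/\eta$, and put $c=1-\eta\lambda\in(0,1)$. Define
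$$\mathcal L_0=3\ell(\nu)+\ell(-\nu)+\ell\big(2c\nu+\eta\langle\bar y,r\rangle\big)+\sum_{j,\pm}\ell\Big(\frac{2(1+\eta)\nu\pm\langle\tilde x_j,r\rangle}{\eta}\Big).$$
The last sum vanishes when $\nu\ge1/2$ and $r\in\bar K$. For $|\nu|\le1$ and $h=2\nu-1$, the other terms equal
$$\tfrac32+\tfrac12h^2+\tfrac12\big(\eta(\lambda-\langle\bar y,r\rangle)-ch\big)_+^2.$$
Let $t_0=(1+c^2)/\eta^2$. The minimum of this expression over $h$ is $\frac32+D(r)/t_0$. It is attained at
$$h=\frac{c\,\eta\,(\lambda-\langle\bar y,r\rangle)_+}{1+c^2}\ge0.$$

Set $H=t_0(\mathcal L_0-\frac32)\ge0$, and start its flow at $r=0$, $\nu=1/2$, where $H\le\lambda^2$. We apply Lemma 1 on $[0,1]$ to $H$ and $D+\iota_{\bar K\times\{\eta/2\}}$. Both flows have length at most $\lambda$, and the hypotheses hold for the following reasons.

- At a point of the second flow, choosing $h$ optimally moves $\omega$ by $O^*(\eta)$ and gives $H=D(r)$.
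- Along the flow of $H$, we have $\mathcal L_0-\frac32\le\eta^2\lambda^2$. Hence $h=O^*(\eta)$ and $H\ge D(r)$. All arguments in the last sum are positive, so dividing $r$ by $(1+\eta)(1+h)$ gives a point of $\bar K$. This changes $r$ and $D(r)$ by $O^*(\eta)$.

For small $\eta$, the flow of $\mathcal L_0$ therefore satisfies $\|r-r^*\|\le0.02$ at time $t_0$.

**Making the data separable.** Add a weight $\omega'$, and obtain $\mathcal L$ from $\mathcal L_0$ by replacing $\ell(-\nu)$ with $\ell(-\nu+\eta'\omega')$. This loss vanishes at $r=r^*$, $\nu=1$, $\omega'=2/\eta'$, so the dataset is separable.

Start its flow at $r=0$, $\nu=1/2$, $\omega'=0$. Then $\mathcal L\le2$, so $0\le\dot\omega'\le2\eta'$. At time $t$, the gradient in $(r,\omega)$ differs from that of $\mathcal L_0$ by at most $2\eta'^2t/\eta$. By monotonicity of $\nabla\mathcal L_0$, these coordinates deviate by at most $\eta'^2t_0^2/\eta$ at time $t_0$. For small $\eta'$, we get $\|r-r^*\|\le0.03$ at that time.

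**Passing to the limit.** If $\nu<1/2$ and $\omega'\ge0$, then
$$\partial_\nu\mathcal L\le-3(1-\nu)+(1+\nu)_+<0.$$
So $\nu\ge1/2$ at all times. For such $\nu$, every term of $\mathcal L$ that involves $r$ vanishes at $r^*$. By convexity in $r$, the distance $\|r-r^*\|$ is non-increasing.

The flow from the origin stays within $\eta$ of the flow just studied. It converges because $\mathcal L$ is convex and has a minimiser. Thus $\chi w_\infty[1]\ge0.87-\eta\ge0.6$, which proves hardness of (c).

**Gradient descent.** The datasets of E.2 and E.3 both contain an example of norm at least $1/\eta$. Every allowed step size therefore satisfies $\gamma\le\eta^2$. Also $\mathcal L(0)$ is at most the number of examples.

By Lemma 3, gradient descent stays within $O^*(\eta)$ of the flow for all time. The flow moves by at most $\sqrt{\gamma\mathcal L(0)}$ during a time $\gamma$. The bounds $0.6$ above thus remain larger than $1/2$.

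### E.4 Membership in PSPACE

**(a)** The average of $\langle\beta^\circ_s,x_n\rangle$ over $[t,t']$ is
$$y_n-\frac{r_{t'}[n]-r_t[n]}{t'-t}.$$
It therefore suffices to compute the dual flow with exponentially small error.

Starting from $0$, apply $k$ times the map $r\mapsto\operatorname{proj}_K(r+ty/k)$. The result is within $2t\|y\|/\sqrt k$ of $r_t$ [13]. Each step is a convex quadratic program, solvable in polynomial time. The map is non-expansive, so rounding errors at most add up. An exponentially large $k$ and polynomially many digits suffice, and only one iterate and a counter need to be stored.

**(b)** Use gradient descent with an exponentially small step size, together with Lemma 3. Its update is also non-expansive, so the same rounding argument applies.

**(c)** Let $Z=\{w:y_i\langle w,x_i\rangle\ge1\text{ for all }i\}$. Hoffman's bound gives $\mathcal L(w)\ge2^{-\mathrm{poly}(b)}\operatorname{dist}(w,Z)^2$. Convexity gives
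$$\frac12\frac d{dt}\operatorname{dist}(w_t,Z)^2\le-\mathcal L(w_t).$$
Hence $\operatorname{dist}(w_t,Z)\le1/16$ at a time $t=2^{\mathrm{poly}(b)}$. The distance to each point of $Z$ is non-increasing, so $\|w_t-w_\infty\|\le1/8$. We compute $w_t$ as in (b). ∎

## F Technical lemmas

The first lemma is the construction of [5, 11], in the form we need.

**Lemma 4 (Formulas as words).** *From $\Phi$ one can compute an integer $M\ge1$ in polynomial time, and there are transpositions $(i_k\,j_k)_{k\ge0}$ of $\{1,\dots,5\}$ with the following properties.*

- *The $k$-th transposition is computable in time polynomial in $|\Phi|$ and the bit length of $k$.*
- *Applying the first $M$ of them to $(-1,1,1,0,0)$ gives a vector whose fourth coordinate is $\chi$.*
- *All later ones equal $(2\,3)$.*

*Proof.* After adding dummy variables, the quantifiers alternate as $\exists\forall\cdots\exists\forall$. Then $\Phi$ is the value at the root of a complete binary tree of NAND gates, whose leaves are the values of the quantifier-free part on all assignments.

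For each node $v$ and each 3-cycle $\pi$, we define a word $W(v,\pi)$ of transpositions. Its product will be $\pi$ if $v$ is true and the identity otherwise. At a true leaf, take two transpositions with product $\pi$. At a false leaf, take the same transposition twice.

Two 3-cycles whose supports share exactly one point have a 3-cycle as their commutator. All 3-cycles are conjugate, so we can write $\pi^{-1}=\sigma\rho\sigma^{-1}\rho^{-1}$ with 3-cycles $\sigma$ and $\rho$. If $v$ has children $v_1,v_2$, let $W(v,\pi)$ consist of two transpositions with product $\pi$, followed by
$$W(v_1,\sigma)\,W(v_2,\rho)\,W(v_1,\sigma^{-1})\,W(v_2,\rho^{-1}).$$
Its product is the identity if both children are true, and $\pi$ otherwise.

The length of a word depends only on the height of its node, through $l_0=2$ and $l_{h+1}=4l_h+2$. Any given letter is therefore found by one descent of the tree.

Apply $W(\mathrm{root},(1\,2\,3))$ to $(-1,1,1,0,0)$. The first coordinate becomes $\chi$. Append $(1\,4)$ and let $M$ be the resulting length. Then repeat $(2\,3)$ forever. ∎

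A *ReLU circuit* is a sequence of gates $g_i(\tau)=(\lambda_i(\tau,g_1,\dots,g_{i-1}))_+$ for $i\le J$, where each $\lambda_i$ is a rational affine form. Its outputs are affine functions of the gates. An absolute value, a minimum or a maximum takes a constant number of gates.

**Lemma 5 (Circuits as linear programs).** *Let $C$ bound the absolute values of the coefficients of a ReLU circuit, and let $U$ bound its gates on a compact interval $I$. Put $c_i=(1+2C)^{J-i}$ and*
$$\Pi=\{(\tau,\xi)\in I\times[0,U]^J:\ \xi_i\ge\lambda_i(\tau,\xi_1,\dots,\xi_{i-1})\text{ for all }i\}.$$
*Then $(\tau,g(\tau))\in\Pi$ for $\tau\in I$, and every $(\tau,\xi)\in\Pi$ satisfies $\langle c,\xi-g(\tau)\rangle\ge\|\xi-g(\tau)\|_1$.*

*Proof.* The first claim is immediate. For the second, let $\Delta_i=\xi_i-g_i(\tau)$ and $E_i=\sum_{j\le i}|\Delta_j|$. The constraints give $\Delta_i\ge-CE_{i-1}$, so $|\Delta_i|\le\Delta_i+2CE_{i-1}$. Hence $E_i\le\Delta_i+(1+2C)E_{i-1}$. Iterating gives $E_J\le\sum_ic_i\Delta_i$. ∎

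**Lemma 6 (A small lift of the parabola).** *For $m\ge3$ and $k\ge1$, there is a convex function $Q_k$ with domain $[0,1]$ and a lift with $2k-2$ auxiliary variables and at most $2mk$ inequalities and pieces, such that*
$$z^2\le Q_k(z)\le z^2+m^{-2k}.$$
*The left inequality is an equality at the multiples of $m^{-k}$. For fixed $m$, the lift is computable in time polynomial in $k$.*

*Proof.* Let $Q_1$ interpolate $z^2$ linearly at the multiples of $1/m$. Define
$$\Pi_m=\operatorname{conv}\{(i/m,\ i\bmod2,\ i^2/m^2):0\le i\le m\}.$$
This polytope has dimension three and at most $m+1$ vertices, hence at most $2m-2$ facets. Set
$$Q_{k+1}(z)=\min\{h+(Q_k(p)-p)/m^2:\ (z,p,h)\in\Pi_m\}.$$
Each level adds two variables and at most $2m-2$ inequalities, which gives the stated size.

A point of $\Pi_m$ has the form $(\mathbb EI/m,\ \mathbb P(I\text{ odd}),\ \mathbb EI^2/m^2)$ for a random integer $I\in[0,m]$. At this point, the objective equals
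$$z^2+m^{-2}\big[\operatorname{Var}I-p(1-p)\big]+m^{-2}\big[Q_k(p)-p^2\big].$$
If $I'$ is an independent copy of $I$, then $\operatorname{Var}I=\frac12\mathbb E(I-I')^2\ge p(1-p)$. By induction both brackets are non-negative, which proves the lower bound.

Now take $I$ of mean $mz$, supported on two consecutive integers. The first bracket vanishes, which proves the upper bound. If $z$ is a multiple of $m^{-k-1}$, then $p$ is a multiple of $m^{-k}$, and the second bracket vanishes too. ∎
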